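\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pd}{P_{\mathrm{deal}}}
\newcommand{\Pa}{P_{\mathrm{alarm}}}

\begin{document}
\title{Optimal Cheap Talk Is Hard to Approximate\\ Even with Approximate Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{cheap talk}, an informed sender advises a receiver and neither of them can commit. For finite games with utilities in $[0,1]$, Babichenko, Talgam-Cohen, Xu and Zabarnyi showed that approximating the sender-optimal equilibrium within an additive $1/113792$ is NP-hard. They asked for the tight constant, and for the complexity of the problem when the equilibrium conditions need only hold approximately.

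We address both questions, for games in which the numbers of states and actions are part of the input. For every fixed $0\le\eps<1/4$ and $c<1-2\sqrt{\eps}$, it is NP-hard to find an ex-ante $\eps$-equilibrium that gives the sender at least her best exact equilibrium utility minus $c$. Thus, for exact equilibria, the tight constant is $1$. For small fixed $\eps>0$ we raise the gap to $1-O(\eps)$, which is the correct order. We also show that for every fixed $\delta\in(0,1/2)$ there is an $\eps>0$ for which it is NP-hard to tell whether some exact equilibrium gives both players at least $1-\delta$, or every $\eps$-equilibrium gives both at most $\delta$. On the positive side, a $1/2$-equilibrium with no loss to the sender can be found in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Can one compute how much an expert stands to gain from advice that nobody is obliged to believe? The answer depends on her ability to commit. If she can bind herself to a disclosure rule, as in the \emph{Bayesian persuasion} model of Kamenica and Gentzkow~\cite{KG}, an explicitly given instance is solved by a linear program (see~\cite{DX}). If she cannot, we are in the \emph{cheap talk} model of Crawford and Sobel~\cite{CS}, and we must optimize over the equilibria of a game.

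Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite{BTXZ} began the systematic study of the latter problem. Their main theorem states that, with utilities in $[0,1]$, it is NP-hard to find an equilibrium within an additive $c=1/113792$ of the sender's optimum. This leaves two hopes for an algorithm designer. One is a coarse approximation, such as half of the optimum. The other is to tolerate small violations of the incentive constraints. The second relaxation is very effective in bimatrix games, where it turns an NP-hard optimization problem into one that is solvable in quasi-polynomial time~\cite{LMM}. Both directions are left open in~\cite{BTXZ}. \emph{This paper shows that cheap talk remains NP-hard when the two relaxations are granted together.}

\subsection{Our Model and Results}
We work in the finite model of~\cite{BTXZ}. The sender (she) observes a random state and sends a signal. The receiver (he) sees the signal and takes an action. Utilities lie in $[0,1]$ and depend on the state and the action. The numbers of states and actions are part of the input. We write $U_S,U_R$ for the expected utilities under a strategy profile, and $\OPT$ for the best value of $U_S$ at an exact equilibrium. The \emph{regrets} $\reg_S,\reg_R$ are the expected gains of the players from their best deviations. A profile is an \emph{$\eps$-equilibrium} if both regrets are at most $\eps$. Since regret is averaged over states and signals, this is the most permissive of the usual notions, and our lower bounds carry over to the stricter ones.

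Our main result (Theorem~\ref{thm:main}) says that for every fixed rational $v\in(0,1)$ and every fixed $\delta>0$, it is NP-hard to distinguish games with $\OPT\ge v$ from games in which \emph{every} profile satisfies
\[
U_S\le \reg_R+\frac{v}{1-v}\,\reg_S+\delta .
\]
In games of the second kind, essentially all of the sender's utility must be paid for by violated incentives. Unless P${}={}$NP, neither coefficient can be lowered while the other is kept (Corollary~\ref{cor:coeff}). The theorem has the following consequences.
\begin{enumerate}
\item For exact equilibria, every additive constant below $1$ and every positive multiplicative constant is NP-hard to achieve. This determines the tight constant asked for in~\cite{BTXZ}.
\item For every fixed $\eps<1/4$, the problem stays NP-hard if the algorithm may output an $\eps$-equilibrium while being compared only with exact equilibria. This holds for every additive constant below $1-2\sqrt\eps$ and every multiplicative constant above $4\eps$. In particular, the scheme of~\cite{LMM} has no analogue for cheap talk unless all of NP can be solved in quasi-polynomial time.
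\end{enumerate}

A second reduction gives more when the receiver's regret is small (Theorem~\ref{thm:threshold}). If $\OPT\ge v$, the Bayesian persuasion solution has $U_S\ge v$, $\reg_R=0$ and $\reg_S\le1-v$. We show that $1-v$ is a sharp threshold. Under any smaller constant bound on $\reg_S$, it is NP-hard to secure even an arbitrarily small constant utility, and this remains true if the receiver is allowed a sufficiently small constant regret. The same reduction improves the additive gap for $\eps$-equilibria to $1-O(\eps)$ for small fixed $\eps$.

The second reduction also covers the receiver's utility, for which~\cite{BTXZ} proved hardness of exact optimization and left approximation open. For every fixed $\delta\in(0,1/2)$ and a sufficiently small constant $\eps>0$, we obtain a gap of $1-\delta$ versus $\delta$ for both players at once (Proposition~\ref{pro:receiver}).

Some upper bound on $\eps$ is necessary: a $1/2$-equilibrium with $U_S\ge\OPT$ is computable in polynomial time (Proposition~\ref{pro:algorithm}). We do not settle the range $1/4\le\eps<1/2$.

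\subsection{Our Techniques}
A reduction that is to survive constant regret faces two obstacles.
\begin{enumerate}
\item Rare states and small utility differences have no force. A wrong solution must tempt the sender in a constant fraction of the states. For the optimal coefficients, it must tempt her in almost all of them.
\item The sender's incentive constraints are linear in the receiver's lotteries. If the receiver can mix freely, then fractional solutions of the underlying combinatorial problem become available, and the hardness disappears.
\end{enumerate}

For the first obstacle we derive from Label Cover a problem in which questions must be answered, and each answer \emph{exposes} a few tags. Either all the questions can be answered while exposing very few tags, or answering even a small fraction of them exposes almost all tags. Every state carries a question and a tag. The sender gets $v$ for having her question answered, but she gets $1$ from any action that exposes her tag.

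For the second obstacle we add to the state a random \emph{key}, with one coordinate for each possible answer. To deliver an answer, the receiver must name the corresponding coordinate. A lottery over different answers is then more useful than its largest component only on a small set of keys. If the posterior is concentrated on a small set, however, the receiver would rather bet on that set. This forces the relevant part of his strategy to behave like an integral solution.

Giving the receiver actions that punish unintended posteriors is an idea of~\cite{BTXZ}. There, each rewarding action is optimal at exactly one posterior. Bets on subsets are a known way to force a distribution to be spread out~\cite{Alt,FNS}, and they appear in lower bounds for approximate Nash equilibria~\cite{HK,BKW}. Our analysis of Label Cover uses the standard list-decoding argument for covering problems~\cite{LY,Feige}, and our tags form a biased long code, as in~\cite{DGKR}.

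\subsection{Related Literature}
\textbf{Complexity of cheap talk.} The closest work is~\cite{BTXZ}. To our knowledge, its constant is the best published bound for this model, and its results concern exact equilibria only. Recent papers prove hardness in neighboring models, where the difficulty lies in choosing payment commitments~\cite{Geffner} or in finding short protocols for cooperating agents~\cite{BEHR}. Our games have no payments and no limit on the length of a signal.

\vspace{2mm}
\noindent\textbf{Optimal approximate equilibria.} Optimizing over the exact Nash equilibria of a bimatrix game is NP-hard~\cite{GZ}, even approximately~\cite{ConS}. With constant regret the problem is solvable in quasi-polynomial time~\cite{LMM}, and the lower bounds rest on planted clique~\cite{HK,ABC} or on the exponential time hypothesis~\cite{BKW}. There is no conflict with our results, because the strategic form of a cheap talk game is exponentially large. NP-hardness with constant regret is known for pure equilibria of general Bayesian games~\cite{ABC} and for constrained equilibria of polymatrix games~\cite{DFS}. In those models a player's move enters the utilities directly, whereas a cheap talk signal does not.

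\vspace{2mm}
\noindent\textbf{Other signaling problems.} Yang and Zhang~\cite{YZ} study a committed sender who faces an approximately optimizing receiver, and give a quasi-polynomial time approximation scheme. Rubinstein~\cite{Rub} proves NP-hardness with a nearly maximal gap for a signaler who may announce one scheme and use another. His signaler addresses the two players of a zero-sum game, so the model differs from ours.

\subsection{Paper Organization}
Section~\ref{sec:model} defines the games and the regrets. Section~\ref{sec:hard} contains the hardness results, with the receiver's utility treated in Subsection~\ref{sub:receiver}. Section~\ref{sec:tractable} identifies tractable ranges of the parameters and derives the tightness claims. Section~\ref{sec:discussion} lists what remains open. Two proofs are deferred to Appendix~\ref{app}.

\section{The Model}
\label{sec:model}
\paragraph{Normal form cheap talk games.} A game $\langle A,\Omega,\mu,u_S,u_R\rangle$ consists of finite sets of actions $A$ and states $\Omega$, a full-support prior $\mu\in\Delta(\Omega)$, and utilities $u_S,u_R:\Omega\times A\to[0,1]$. The input lists all these numbers as rationals. We extend the utilities linearly to distributions in either argument, and write $[k]=\{1,\dots,k\}$.

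\paragraph{Strategies and beliefs.} Let $\Sigma$ be a countably infinite set of signals. A \emph{profile} $(\pi,s)$ consists of a signaling policy $\pi:\Omega\to\Delta(\Sigma)$ and a receiver's strategy $s:\Sigma\to\Delta(A)$. It generates a random triple by $\omega\sim\mu$, $\sigma\sim\pi[\omega]$ and $a\sim s[\sigma]$. Unless stated otherwise, probabilities refer to this triple. We put $U_S=\E[u_S(\omega,a)]$ and $U_R=\E[u_R(\omega,a)]$. The set of signals with positive probability is $\supp(\pi)$, and $p_\sigma\in\Delta(\Omega)$ is the posterior after such a signal.

\paragraph{Exact and approximate equilibria.} Given a profile, define
\[
b(\omega)=\sup_{\sigma\in\supp(\pi)}u_S(\omega,s[\sigma]),
\qquad
r(\sigma,a)=\max_{a'\in A}u_R(p_\sigma,a')-u_R(p_\sigma,a).
\]
The players' regrets are
\[
\reg_S=\E[b(\omega)]-U_S,\qquad \reg_R=\E[r(\sigma,a)].
\]
As in~\cite{BTXZ}, restricting deviations to $\supp(\pi)$ loses nothing, since the receiver can treat all unused signals like one fixed used signal.

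\begin{definition}
A profile is an \emph{$(\eps_S,\eps_R)$-equilibrium} if $\reg_S\le\eps_S$ and $\reg_R\le\eps_R$. An \emph{$\eps$-equilibrium} is an $(\eps,\eps)$-equilibrium, and an \emph{exact equilibrium} is a $0$-equilibrium. We denote by $\OPT$ the supremum of $U_S$ over exact equilibria.
\end{definition}

Exact equilibria are the cheap talk equilibria of~\cite{BTXZ}. An algorithm that computes a profile must list its positive probabilities as rationals, so its output can be evaluated in polynomial time.

\paragraph{Example.} Take any game and multiply $u_R$ by $\eps\in(0,1)$. The exact equilibria do not change, so optimizing over them is as hard as before. Now let the sender name her favorite action and let the receiver obey. This is an $\eps$-equilibrium, and no profile is better for the sender. Hence a family of games can be hard for exact equilibria and trivial for $\eps$-equilibria, however large its approximation gap is.

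\section{The Hardness of Approximate Cheap Talk}
\label{sec:hard}
All parameters in the statements below are constants that are fixed before the input is given. We start with the main theorem.

\begin{theorem}\label{thm:main}
For every rational $v\in(0,1)$ and every $\delta\in(0,v)$, it is NP-hard to distinguish between the following two cases for a normal form cheap talk game with utilities in $[0,1]$ and a uniform prior:
\begin{enumerate}
\item $\OPT\ge v$.
\item Every profile satisfies $U_S\le \reg_R+\frac{v}{1-v}\reg_S+\delta$.
\end{enumerate}
\end{theorem}

The case $\eps=0$ of the next corollary replaces the constant of~\cite[Theorem~3.1]{BTXZ} by any $c<1$. This cannot be improved, since an uninformative equilibrium loses at most $1$.

\begin{corollary}\label{cor:approx}
Fix $0\le\eps<1/4$. For every $c<1-2\sqrt\eps$ with $c\ge0$, it is NP-hard to compute an $\eps$-equilibrium with $U_S\ge\OPT-c$. For every $c\in(4\eps,1]$, it is NP-hard to compute an $\eps$-equilibrium with $U_S\ge c\cdot\OPT$.
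\end{corollary}

\begin{proof}
In the second case of Theorem~\ref{thm:main}, every $\eps$-equilibrium has $U_S\le\frac{\eps}{1-v}+\delta$. The supremum of $v-\frac\eps{1-v}$ over rational $v\in(0,1)$ is $1-2\sqrt\eps$. For the additive claim, choose $v$ and $\delta$ with $v-c>\frac{\eps}{1-v}+\delta$. For the multiplicative claim, choose $v=1/2$ and $\delta<c/2-2\eps$. Either way, the value of the output reveals which case holds.
\end{proof}

When the receiver's regret is small, we can go beyond a linear bound. The following theorem is proved in Subsection~\ref{sub:second}.

\begin{theorem}\label{thm:threshold}
The following hold for normal form cheap talk games with utilities in $[0,1]$ and a uniform prior.
\begin{enumerate}
\item[(a)] Let $v\in(0,1)$ be rational, $0\le\eps_S<1-v$ and $\delta\in(0,v)$. There is an $\eps_R>0$ such that it is NP-hard to distinguish games with $\OPT\ge v$ from games in which every $(\eps_S,\eps_R)$-equilibrium has $U_S\le\delta$.
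\item[(b)] For every $0<\eps<1/1400$, it is NP-hard to distinguish games with $\OPT\ge1-700\eps$ from games in which every $\eps$-equilibrium has $U_S\le700\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}[Theorem~\ref{thm:main} proof overview]
We first isolate a combinatorial problem with a very large gap, and then turn its instances into games.

\begin{definition}\label{def:exposure}
A \texttt{Min-Exposure} instance consists of a finite set $Q$ of \emph{questions}, a set $[D]$ of \emph{answers} with $D\ge2$, a finite set $W$ of \emph{tags}, and a set $\Gamma(q,j)\subseteq W$ for each $(q,j)\in Q\times[D]$. The pair $(q,j)$ \emph{exposes} the tags in $\Gamma(q,j)$.
\begin{itemize}
\item The instance is \emph{$\eta$-safe} if there are answers $(j_q)_{q\in Q}$ with the following property. Each tag $w$ in $W^*=\bigcup_q\Gamma(q,j_q)$ can be given a distribution $\kappa_w$ over $\{q:w\in\Gamma(q,j_q)\}$ so that
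\begin{equation}\label{eq:load}
\sum_{w\in W^*}\kappa_w(q)\le\eta\,\frac{|W|}{|Q|}\qquad\text{for all }q\in Q.
\end{equation}
\item The instance is \emph{$\eta$-unsafe} if every set of pairs that involves at least $\eta|Q|$ distinct questions exposes at least $(1-\eta)|W|$ tags in total.
\end{itemize}
\end{definition}

Summing~\eqref{eq:load} over $q$ gives $|W^*|\le\eta|W|$. So in a safe instance few tags are exposed, and they can be spread evenly over the questions. From now on, $1/\eta$ is an integer that is at least $3$. The next proposition is proved in Appendix~\ref{app:exposure}.

\begin{proposition}\label{pro:exposure}
For every $\eta$ there are constants $D,K$ such that it is NP-hard to distinguish $\eta$-safe from $\eta$-unsafe instances. This holds for instances with $D$ answers, with $|\Gamma(q,j)|\le K$ for all $(q,j)$, and with $|W|\ge2K/\eta^2$.
\end{proposition}

\begin{proposition}\label{pro:reduction}
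Fix $\eta$ and a rational $v\in(0,1)$. An instance as in Proposition~\ref{pro:exposure} can be mapped in polynomial time to a game with a uniform prior such that the following hold. If the instance is $\eta$-safe, then $\OPT\ge v$. If it is $\eta$-unsafe, then every profile satisfies
\[
U_S\le\reg_R+\frac v{1-v}\,\reg_S+\frac{7\eta}{1-v}.
\]
\end{proposition}

Theorem~\ref{thm:main} follows from the two propositions by taking $\eta\le\delta(1-v)/7$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:reduction}: A Reduction That Tolerates Regret}
\label{sub:reduction}
We describe the game, analyze all its profiles in the unsafe case, and exhibit an equilibrium in the safe case.

\subsubsection*{Step 1: Constructing the Game}
\textbf{States and prior.} Let $L=\eta^{-3}$. A state is a triple
\[
\omega=(q,\xi,w)\in Q\times[L]^D\times W
\]
of a question, a \emph{key} and a tag. The prior is uniform, so the three parts are independent.

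\vspace{2mm}
\noindent\textbf{Deals.} Each triple $a=(q,j,\ell)\in Q\times[D]\times[L]$ is an action, called a \emph{deal}. It \emph{matches} the state $(q',\xi,w)$ if $q'=q$ and $\xi_j=\ell$. It \emph{exposes} this state, and its tag $w$, if $w\in\Gamma(q,j)$. The sender's utility from a deal is
\begin{equation}\label{eq:deal}
u_S(\omega,a)=\begin{cases}
1&\text{if $a$ exposes $\omega$,}\\
v&\text{if $a$ matches $\omega$ and does not expose it,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The receiver gets $3\eta$ from every deal in every state.

\vspace{2mm}
\noindent\textbf{Bets.} A set of states is \emph{small} if it has the form
\[
T(Z,W')=\{(q,\xi,w):\ (q,\xi)\in Z\text{ or }w\in W'\},
\]
where $Z\subseteq Q\times[L]^D$ has size at most $\eta L^{D-1}$ and $W'\subseteq W$ has size at most $K/\eta$. For each small set $T$ there is an action, the \emph{bet on $T$}. It gives the receiver $1$ in the states of $T$ and $0$ elsewhere. It always gives the sender $0$.

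Both size bounds are constants. Hence there are polynomially many bets, and the game can be written down in polynomial time.

\subsubsection*{Step 2: Bounding the Sender's Utility by the Regrets}
Suppose that the instance is $\eta$-unsafe. A deal matches only states with its own question, and the question is uniform. Definition~\ref{def:exposure} therefore gives the following.

\begin{observation}\label{obs:spread}
Let $F$ be a set of deals. If the state is matched by some deal of $F$ with probability at least $\eta$, then the deals of $F$ expose at least $(1-\eta)|W|$ tags.
\end{observation}

For a lottery $x\in\Delta(A)$, let $t(\omega,x)$ be the largest probability that $x$ gives to a single deal matching $\omega$. The next lemma explains the role of the keys. Outside a small set, only this one deal matters to the sender.

\begin{lemma}\label{lem:small}
For every $x\in\Delta(A)$ there is a small set $T$ such that $u_S(\omega,x)\le v\,t(\omega,x)+2\eta$ for all $\omega\notin T$.
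\end{lemma}

\begin{proof}
Let $g(w)$ be the total probability under $x$ of the deals that expose $w$, and put
\[
f(q,\xi)=\sum_{j\in[D]}x(q,j,\xi_j),\qquad t(q,\xi)=\max_{j\in[D]}x(q,j,\xi_j).
\]
For $\omega=(q,\xi,w)$ we have $t(\omega,x)=t(q,\xi)$ and $u_S(\omega,x)\le vf(q,\xi)+g(w)$. So the claimed inequality holds outside $T(Z,W')$, where
\[
Z=\{(q,\xi):f(q,\xi)-t(q,\xi)\ge\eta\},\qquad W'=\{w:g(w)\ge\eta\}.
\]
It remains to bound the sizes. Each deal exposes at most $K$ tags, so $\sum_wg(w)\le K$ and $|W'|\le K/\eta$. For $(q,\xi)\in Z$,
\[
\sum_{j\ne j'}x(q,j,\xi_j)\,x(q,j',\xi_{j'})
=f(q,\xi)^2-\sum_jx(q,j,\xi_j)^2
\ge f(q,\xi)\bigl(f(q,\xi)-t(q,\xi)\bigr)\ge\eta^2 .
\]
Sum the left-hand side over all $(q,\xi)\in Q\times[L]^D$. An ordered pair of deals with the same question and different answers is counted exactly $L^{D-2}$ times, and no other pair is counted. The sum is therefore at most $L^{D-2}$. Hence $|Z|\le L^{D-2}/\eta^2=\eta L^{D-1}$.
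\end{proof}

Fix any profile $(\pi,s)$, and let $T_\sigma$ be the set that Lemma~\ref{lem:small} provides for $s[\sigma]$. Consider the random variables
\[
u=u_S(\omega,s[\sigma]),\qquad t=t(\omega,s[\sigma]),\qquad b=b(\omega).
\]
Then $U_S=\E[u]$, $b\ge u$ almost surely, and $\E[b-u]=\reg_S$. We charge the utility earned inside $T_\sigma$ to the receiver's regret, and the utility earned outside it to the sender's regret.

\vspace{2mm}
\noindent\textbf{Inside the small set.} Let $d_\sigma$ be the probability of a deal under $s[\sigma]$. Bets give the sender nothing, so $u\le d_\sigma$. The receiver could bet on $T_\sigma$, so every deal $a$ has $r(\sigma,a)\ge p_\sigma(T_\sigma)-3\eta$. All other actions have $r\ge0$. Hence
\begin{equation}\label{eq:inside}
\E\bigl[u\,\mathbf 1_{\omega\in T_\sigma}\bigr]\le\E\bigl[d_\sigma\,p_\sigma(T_\sigma)\bigr]\le\reg_R+3\eta .
\end{equation}

\noindent\textbf{Outside the small set.} Let $\lambda=\sup\{z\in[0,1]:\Prob(t\ge z)\ge\eta\}$. Then $\Prob(t\ge\lambda)\ge\eta$ and $\Prob(t>\lambda)\le\eta$. Let $F$ be the set of deals that have probability at least $\lambda$ after some signal in $\supp(\pi)$. Whenever $t\ge\lambda$, the state is matched by a deal of $F$. By Observation~\ref{obs:spread}, with probability at least $1-\eta$ the state is exposed by a deal of $F$. In such a state the sender can get at least $\lambda$ by sending the corresponding signal. Thus $\Prob(b<\lambda)\le\eta$, and consequently
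\begin{equation}\label{eq:exception}
\Prob(t>b)\le\Prob(t>\lambda)+\Prob(b<\lambda)\le2\eta .
\end{equation}
If $\omega\notin T_\sigma$ and $t\le b$, then Lemma~\ref{lem:small} gives $u\le vb+2\eta$, or equivalently
\[
u\le\frac v{1-v}(b-u)+\frac{2\eta}{1-v}.
\]
The right-hand side is almost surely non-negative. Taking expectations and using~\eqref{eq:inside} and~\eqref{eq:exception},
\[
U_S\le(\reg_R+3\eta)+2\eta+\frac v{1-v}\reg_S+\frac{2\eta}{1-v}
\le\reg_R+\frac v{1-v}\reg_S+\frac{7\eta}{1-v}.
\]

\subsubsection*{Step 3: Constructing an Exact Equilibrium}
Suppose that the instance is $\eta$-safe, with $j_q$, $W^*$ and $\kappa_w$ as in Definition~\ref{def:exposure}. Define a profile $(\pi^*,s^*)$ whose signals are the pairs $(q,\ell)\in Q\times[L]$.
\begin{itemize}
\item The receiver answers $(q,\ell)$ with the deal $(q,j_q,\ell)$.
\item In a state $(q,\xi,w)$ with $w\notin W^*$, the sender sends $(q,\xi_{j_q})$.
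\item In a state with a tag $w\in W^*$, she sends $(q',\ell')$, where $q'\sim\kappa_w$ and $\ell'$ is independent and uniform.
\end{itemize}

\begin{lemma}\label{lem:safe}
The profile $(\pi^*,s^*)$ has $\reg_S=0$ and $U_S\ge v$. The posterior after $(q,\ell)$ is a mixture that puts weight at least $1-\eta$ on the uniform distribution over
\[
I_{q,\ell}=\{q\}\times\{\xi:\xi_{j_q}=\ell\}\times(W\setminus W^*).
\]
\end{lemma}

\begin{proof}
A sender whose tag is in $W^*$ gets $1$. Any other sender gets $v$. She cannot get more, since none of the deals in use exposes her tag. This proves the first sentence.

The states with tags outside $W^*$ that send $(q,\ell)$ are exactly those of $I_{q,\ell}$. They send it with certainty, and their total probability is at least $(1-\eta)/(|Q|L)$. By~\eqref{eq:load}, the probability that the tag is in $W^*$ and $(q,\ell)$ is sent is at most $\eta/(|Q|L)$. The second sentence follows.
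\end{proof}

Under the uniform distribution over $I_{q,\ell}$, a small set $T(Z,W')$ has probability at most
\[
\frac{|Z|}{L^{D-1}}+\frac{|W'|}{(1-\eta)|W|}\le\eta+\frac{\eta}{2(1-\eta)}\le2\eta ,
\]
where we used $|W|\ge2K/\eta^2$. By Lemma~\ref{lem:safe}, no bet gives the receiver more than $3\eta$ after any signal. His deals are therefore best responses, and $(\pi^*,s^*)$ is an exact equilibrium. This completes the proof of Proposition~\ref{pro:reduction}.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}: A Sharp Threshold}
\label{sub:second}
A linear bound leaves room for scaling. If the receiver mixes his deals with an action that is worthless to the sender, her utility and her regret shrink together. We now prevent this. In the new game, the only actions that can be cheaply mixed with a deal are ones that tempt the sender in almost every state.

The game has rational parameters $v,\nu,\tau\in(0,1)$ and $\eta$, subject to
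\begin{equation}\label{eq:params}
\nu\le1-2\tau,\qquad \beta:=\frac{1-\nu}{1-\nu/2}\le v,\qquad \eta\le\rho:=\frac{\nu\tau}{16}.
\end{equation}
We keep the states, the prior, the deals and the sender's utility~\eqref{eq:deal}, and we remove the bets. For a deal $a$, let $G_a$ be the set of states that $a$ matches and does not expose. We add a \emph{default} action, an \emph{alarm} $[a]$ for each deal $a$, and an alarm $[a,a']$ for each two distinct deals. Each deal and each alarm has a \emph{target} set of states, and the utilities are given in Table~\ref{tab:second}. The game can be constructed in polynomial time.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Action & Target & $u_S$ on target & $u_S$ off target & $u_R$ on target & $u_R$ off target\\ \hline
default & none & -- & $0$ & -- & $\nu$\\ \hline
deal $a$ & $G_a$ & $v$ & see~\eqref{eq:deal} & $1-\tau$ & $0$\\ \hline
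alarm $[a]$ & $G_a$ & $0$ & $1$ & $1-\tau-\eta$ & $\nu/2$\\ \hline
alarm $[a,a']$ & $G_a\cap G_{a'}$ & $0$ & $1$ & $1$ & $0$\\ \hline
\end{tabular}
\caption{The utilities in the second game.}\label{tab:second}
\end{table}

\begin{lemma}\label{lem:safe2}
If the instance is $\eta$-safe, the second game has an exact equilibrium with $U_S\ge v$ and $U_R\ge1-2\tau$.
\end{lemma}

\begin{proof}
We use $(\pi^*,s^*)$ again. Lemma~\ref{lem:safe} still applies, so only the receiver needs checking. Fix a signal $(q,\ell)$ with posterior $p$, and let $a=(q,j_q,\ell)$. Since $I_{q,\ell}\subseteq G_a$, we have $g:=p(G_a)\ge1-\eta$. The deal $a$ thus gives the receiver $(1-\tau)g\ge1-2\tau\ge\nu$. Switching to $[a]$ changes his utility by $\frac\nu2(1-g)-\eta g\le\frac\eta2-\eta g\le0$.

Any deal $a'\ne a$ matches at most a $1/L$ fraction of $I_{q,\ell}$, so $p(G_{a'})\le\eta+1/L\le2\eta$. Every deal or alarm other than $a$ and $[a]$ has its target inside such a set $G_{a'}$. It therefore gives the receiver at most $2\eta+\nu/2\le\nu$.
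\end{proof}

For a profile of the second game, let $\Pd$ and $\Pa$ be the probabilities that the action is a deal and an alarm, respectively. Let $H$ be the probability that the action is an alarm whose target contains the state. Let $B=\E[b(\omega)]=U_S+\reg_S$, and note that $B\le1$. By Table~\ref{tab:second},
\begin{equation}\label{eq:basic}
U_S\le\Pd+\Pa-H .
\end{equation}
The following lemma is proved in Appendix~\ref{app:unsafe}. Its last part is the main point: if deals are played with noticeable probability and the receiver's regret is small, then the sender has a deviation worth almost $1$.

\begin{lemma}\label{lem:unsafe2}
If the instance is $\eta$-unsafe, every profile of the second game satisfies:
\begin{enumerate}
\item[(i)] $U_S\le v+2(\reg_R+\eta)/\nu$;
\item[(ii)] $\Pa-H\le\beta\Pa+2\reg_R$;
\item[(iii)] $\Pa\le B+\eta$;
\item[(iv)] $(1-B)\Pd\le\reg_R/\rho+4\eta$.
\end{enumerate}
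\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We reduce from Proposition~\ref{pro:exposure}. Lemma~\ref{lem:safe2} handles safe instances, so it remains to choose the parameters and treat unsafe ones.

(a) Choose $\nu$ so close to $1$ that $\beta\le\delta/2$, and let $\tau=(1-\nu)/2$. Put $\gamma=(1-v-\eps_S)/2>0$. Let $\eps_R=\eta$, where $\eta\le\min\{\rho,\gamma\nu/4\}$. Then~\eqref{eq:params} holds. At an $(\eps_S,\eps_R)$-equilibrium, (i) gives
\[
1-B\ge1-v-4\eta/\nu-\eps_S\ge\gamma .
\]
By (iv), $\Pd\le\eta(1/\rho+4)/\gamma$. By~\eqref{eq:basic} and (ii),
\[
U_S\le\eta(1/\rho+4)/\gamma+\delta/2+2\eta,
\]
which is at most $\delta$ for a sufficiently small constant $\eta$.

(b) Take $\nu=2/3$ and $\tau=1/6$, so that $\beta=1/2$ and $\rho=1/144$. Take $\eta\le\eps$ and a rational $v\in[1-700\eps,\,1-650\eps]$. Since $\eps<1/1400$, condition~\eqref{eq:params} holds. Consider an $\eps$-equilibrium. By~\eqref{eq:basic}, (ii) and (iii),
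\[
U_S\le\Pd+\tfrac12(U_S+2\eps)+2\eps,\qquad\text{so}\qquad 2\Pd\ge U_S-6\eps .
\]
By (i), $U_S\le v+6\eps$, so $1-B\ge1-U_S-\eps\ge643\eps$. Suppose that $U_S>700\eps$. Then (iv) yields
\[
(U_S-6\eps)(1-U_S-\eps)\le2(1-B)\Pd\le296\eps .
\]
Both factors on the left exceed $600\eps$. Their sum is $1-7\eps>0.99$, so one of them exceeds $0.495$. The product thus exceeds $297\eps$, a contradiction.
\end{proof}

\subsection{Extension to the Receiver's Perspective}
\label{sub:receiver}
In the proof above, the default action was valuable to the receiver. Making it almost worthless gives a gap for both players in the same game.

\begin{proposition}\label{pro:receiver}
For every $\delta\in(0,1/2)$ there is an $\eps>0$ such that, for normal form games with utilities in $[0,1]$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item Some exact equilibrium has $U_S\ge1-\delta$ and $U_R\ge1-\delta$.
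\item Every $\eps$-equilibrium has $U_S\le\delta$ and $U_R\le\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\delta$ is rational. Use the second game with $\nu=\tau=\delta/4$ and $v=\beta$, and let $\eps=\eta\le\rho$. Since $\beta\ge1-\nu$, Lemma~\ref{lem:safe2} puts safe instances in the first case.

Consider an $\eps$-equilibrium for an unsafe instance. The constants hidden in $O(\cdot)$ below depend only on $\delta$. By Lemma~\ref{lem:unsafe2}(i), $1-B\ge(1-v)/2$ when $\eta$ is small. Part (iv) then gives $\Pd=O(\eta)$. By (iii) and~\eqref{eq:basic},
\[
\Pa\le U_S+2\eta\le\Pd+\Pa-H+2\eta ,
\]
so $H=O(\eta)$. By (ii), $(1-\beta)\Pa\le H+2\eta$, so $\Pa=O(\eta)$. The default action is therefore played with probability $1-O(\eta)$. Hence $U_S=O(\eta)$ and $U_R\le\delta/4+O(\eta)$. Both are at most $\delta$ for a sufficiently small constant $\eta$.
\end{proof}

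In particular, it is NP-hard to approximate the receiver's best equilibrium utility, or the best equilibrium welfare $U_S+U_R$, within any constant factor. The same holds for any additive constant below $1$ and below $2$, respectively.

\section{Tractable Cases}
\label{sec:tractable}
We now show where the hardness stops. Two benchmarks are computable in polynomial time. The first is $\Phi=\E_{\omega\sim\mu}[\max_au_S(\omega,a)]$. The second is the Bayesian persuasion value $V$~\cite{KG,DX}. It is the maximum of $\sum_{\omega,a}y(\omega,a)u_S(\omega,a)$ over distributions $y$ on $\Omega\times A$ that have marginal $\mu$ and satisfy
\begin{equation}\label{eq:obedience}
\sum_\omega y(\omega,a)\bigl(u_R(\omega,a)-u_R(\omega,a')\bigr)\ge0\qquad\text{for all }a,a'\in A .
\end{equation}
At an exact equilibrium, each action is optimal after every signal at which it is played. So the distribution of $(\omega,a)$ satisfies~\eqref{eq:obedience}, and $\OPT\le V\le\Phi\le1$.

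\subsection{A High Value or a Large Regret}

\begin{proposition}\label{pro:algorithm}
For every rational $\lambda\in[0,1]$, one can compute in polynomial time a profile with
\[
U_S=(1-\lambda)V+\lambda\Phi\ge\OPT,\qquad\reg_S\le(1-\lambda)(\Phi-V),\qquad\reg_R\le\lambda .
\]
\end{proposition}

\begin{proof}
Let $y$ attain $V$. For each action use two signals, a recommendation and a demand. The receiver answers both with that action. With probability $1-\lambda$, independently of the state, the sender recommends an action drawn from $y(\cdot\mid\omega)$. Otherwise she demands her favorite action. This gives the stated $U_S$, and no deviation gives her more than $\Phi$. By~\eqref{eq:obedience}, the receiver has no regret after a recommendation. Demands have total probability $\lambda$.
\end{proof}

With $\lambda=1/2$ we get a $1/2$-equilibrium with $U_S\ge\OPT$ in every game. With $\lambda=0$ we get a $(1-v,0)$-equilibrium with $U_S\ge v$ whenever $\OPT\ge v$. So the bound $\eps_S<1-v$ in Theorem~\ref{thm:threshold}(a) cannot be relaxed unless P${}={}$NP. The proposition also limits the coefficients in Theorem~\ref{thm:main}.

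\begin{corollary}\label{cor:coeff}
Let $v\in(0,1)$ be rational, and let $c_R,c_S\ge0$ satisfy $c_S(\min\{c_R,1\}-v)<v$. For all sufficiently small $\delta>0$, one can distinguish in polynomial time games with $\OPT\ge v$ from games in which every profile satisfies $U_S\le c_R\reg_R+c_S\reg_S+\delta$. This applies whenever $c_S<\frac v{1-v}$, and whenever $c_S=\frac v{1-v}$ and $c_R<1$.
\end{corollary}

\begin{proof}
We test whether $V\ge v$. This holds in games of the first kind. Suppose that it holds in a game of the second kind. The profile with $\lambda=1$ shows that $\Phi\le c_R+\delta$. The profile with $\lambda=0$ then shows that
\[
v\le V\le c_S(\Phi-V)+\delta\le c_S\bigl(\min\{c_R,1\}+\delta-v\bigr)+\delta,
\]
which is false for small $\delta$.
\end{proof}

\subsection{A Very Low Target}
A receiver with regret $\eps$ can afford to be credulous with probability $\eps$, in the spirit of Kartik, Ottaviani and Squintani~\cite{KOS}. This gives the following existence result.

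\begin{proposition}\label{pro:credulous}
For every $\eps\in[0,1]$, every game has a $(0,\eps)$-equilibrium with $U_S\ge\eps\Phi$.
\end{proposition}

\begin{proof}
Consider the finite game whose signals are the actions $\sigma\in A$, in which the sender gets $(1-\eps)u_S(\omega,a)+\eps u_S(\omega,\sigma)$ and the receiver gets $u_R(\omega,a)$. Let $(\pi,s)$ be a Nash equilibrium of it. The sender gets at least $\eps\Phi$, since she can always name her favorite action. In the original game, let $s'[\sigma]$ play $\sigma$ with probability $\eps$ and follow $s[\sigma]$ otherwise. Under $(\pi,s')$ the sender faces the same utilities as in the auxiliary game. Hence $\reg_S=0$ and $U_S\ge\eps\Phi$. Since $s$ is a best response to $\pi$, we also have $\reg_R\le\eps$.
\end{proof}

We do not claim that this profile can be found efficiently. Still, for $\eps>0$, testing whether $\Phi\ge v$ distinguishes games with $\OPT\ge v$ from games in which all $\eps$-equilibria have $U_S<\eps v$. Together with Proposition~\ref{pro:algorithm}, this shows that both thresholds in Theorem~\ref{thm:threshold}(b) have the correct order. The distinguishing problem becomes tractable if $1-700\eps$ is raised to $1-\eps$, or if $700\eps$ is lowered to $\eps/2$.

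\section{Discussion}
\label{sec:discussion}
\paragraph{The critical regret.} Finding an $\eps$-equilibrium with $U_S\ge\OPT$ is NP-hard for $\eps<1/4$ and tractable for $\eps\ge1/2$. The complexity in between remains open. We have also made no attempt to optimize the constant $700$ in Theorem~\ref{thm:threshold}(b).

\vspace{2mm}
\noindent\textbf{Maximization objective.} For the receiver's utility and for welfare, Proposition~\ref{pro:receiver} gives the largest possible constant gaps, but only for a sufficiently small regret. We do not know the best dependence of $\eps$ on $\delta$, or whether there is a threshold like that of Theorem~\ref{thm:threshold}(a).

\vspace{2mm}
\noindent\textbf{Structured games.} Our games have many states and many actions, and the degree of the polynomial that bounds their size grows quickly as $\delta$ decreases. Their hardness comes from actions that are meant for one group of states and attract an unrelated group. It would be interesting to find economic restrictions on preferences that exclude this and make good approximate equilibria easy to compute.

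\appendix
\section{Omitted Proofs in Section~\ref{sec:hard}}
\label{app}
\subsection{Proof of Proposition~\ref{pro:exposure}}
\label{app:exposure}
A \emph{Label Cover} instance is a bipartite graph $(X,Y,E)$ with alphabets $\Lambda_X,\Lambda_Y$ and a map $\phi_{xy}:\Lambda_X\to\Lambda_Y$ for each edge. A labeling $\psi$ satisfies the edge $(x,y)$ if $\phi_{xy}(\psi(x))=\psi(y)$. We use the following standard result. It combines the PCP theorem~\cite{AS,ALMSS}, in the regular form of~\cite{Feige}, with parallel repetition~\cite{Raz}.

\begin{lemma}\label{lem:lc}
For every $\gamma>0$ there are alphabets $\Lambda_X,\Lambda_Y$ of size at least $2$ and positive integers $d_X,d_Y$ for which the following problem is NP-hard. Given a Label Cover instance over these alphabets, with all degrees in $X$ equal to $d_X$ and all degrees in $Y$ equal to $d_Y$, distinguish whether some labeling satisfies all edges or every labeling satisfies at most a $\gamma$ fraction of them.
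\end{lemma}

Let $N=1/\eta$. Choose positive integers $k$ and $z$ with $\eta^{1/k}\ge1-\eta/4$ and $(1-\eta)^z\le\eta/2$, and apply Lemma~\ref{lem:lc} with $\gamma=\eta/(4z)$.

The questions are the tuples in $Q=X^k$, and the answers are the tuples in $\Lambda_X^k$. The tags are the pairs $(y,h)$ with $y\in Y$ and $h:\Lambda_Y\to[N]$. For $q=(x_1,\dots,x_k)$ and $j=(j_1,\dots,j_k)$, set
\[
\Gamma(q,j)=\bigl\{(y,h):\ (x_i,y)\in E\text{ and }h(\phi_{x_iy}(j_i))=1\text{ for some }i\in[k]\bigr\}.
\]
We may take $D=|\Lambda_X|^k$ and $K=kd_XN^{|\Lambda_Y|}$, and the construction takes polynomial time. Replacing the Label Cover instance by a constant number of disjoint copies preserves both cases of Lemma~\ref{lem:lc}. In this way we ensure that $|W|\ge2K/\eta^2$.

\vspace{2mm}
\noindent\textbf{Satisfiable instances are safe.} Let $\psi$ satisfy all edges, and answer $(x_1,\dots,x_k)$ with $(\psi(x_1),\dots,\psi(x_k))$. Then $W^*=\{(y,h):h(\psi(y))=1\}$, which contains exactly $\eta|W|/|Y|$ tags for each $y$. For $w=(y,h)\in W^*$, let $\kappa_w$ be uniform over the $d_Y|X|^{k-1}$ questions whose first coordinate is adjacent to $y$. Each of them exposes $w$ under the chosen answer. Since $d_X|X|=d_Y|Y|$, every question receives total weight
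\[
d_X\cdot\frac{\eta|W|}{|Y|}\cdot\frac1{d_Y|X|^{k-1}}=\frac{\eta|W|}{|X|^k}.
\]
This is~\eqref{eq:load}.

\vspace{2mm}
\noindent\textbf{Instances of value at most $\gamma$ are unsafe.} Let $F$ be a set of question--answer pairs that involves at least $\eta|X|^k$ questions. Let $X'$ be the set of vertices that occur in these questions. Then $|X'|^k\ge\eta|X|^k$, so $|X'|\ge(1-\eta/4)|X|$. For each $x\in X'$, fix a label $\psi(x)$ that it receives in some pair of $F$. Define
\[
C(y)=\{\phi_{xy}(\psi(x)):x\in X',\ (x,y)\in E\},\qquad Y'=\{y\in Y:|C(y)|<z\}.
\]
Give each $y$ with $C(y)\neq\emptyset$ a uniformly random label from $C(y)$, and label all remaining vertices arbitrarily. Every edge between $X'$ and $Y'$ is satisfied with probability at least $1/z$. By regularity, these edges form at least a $|Y'|/|Y|-\eta/4$ fraction of $E$. Hence $|Y'|/|Y|\le z\gamma+\eta/4=\eta/2$.

The set $F$ exposes every tag $(y,h)$ for which $h$ takes the value $1$ somewhere on $C(y)$. For $y\notin Y'$, this fails for at most a $(1-\eta)^z\le\eta/2$ fraction of the functions $h$. In total, at most $\eta|W|$ tags are not exposed.\qed

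\subsection{Proof of Lemma~\ref{lem:unsafe2}}
\label{app:unsafe}
\textbf{Parts (i) and (ii).} Fix $\sigma\in\supp(\pi)$ and a deal or an alarm. Let $g$ be the probability of its target under $p_\sigma$, and let $r$ be its regret after $\sigma$.

If the action is a deal $a$, comparing it with the alarm $[a]$ gives
\begin{equation}\label{eq:dealregret}
r\ge\frac\nu2(1-g)-\eta .
\end{equation}
The sender's expected utility from it is thus at most $v+(1-g)\le v+2(r+\eta)/\nu$.

If the action is an alarm, the receiver gets at most $g+\frac\nu2(1-g)=1-(1-\frac\nu2)(1-g)$ from it. Comparing it with the default gives $(1-\frac\nu2)(1-g)\le1-\nu+r$, and so
\begin{equation}\label{eq:alarmregret}
1-g\le\beta+2r .
\end{equation}
The sender's expected utility from the alarm is $1-g$. Since $\beta\le v$, this is again at most $v+2(r+\eta)/\nu$.

The default gives the sender $0$. Averaging over signals and actions proves (i). Multiplying~\eqref{eq:alarmregret} by the probability of the signal--alarm pair and summing over all such pairs proves (ii).

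\vspace{2mm}
\noindent\textbf{Part (iii).} All states in an alarm's target agree on some coordinate of the key, and the key is independent of the tag. Therefore:
\begin{quote}
$(*)$ Under the prior, conditional on any tag, every alarm gives the sender expected utility at least $1-1/L\ge1-\eta$.
\end{quote}
Let the sender ignore the state and draw a signal from the unconditional distribution of signals. By $(*)$ she gets at least $(1-\eta)\Pa$. Hence $B\ge\Pa-\eta$.

\vspace{2mm}
\noindent\textbf{Part (iv).} Say that $\sigma\in\supp(\pi)$ is \emph{focused on} the deal $a$ if $a$ is the only deal with $p_\sigma(G_a)\ge1-\tau/4$. Call $\sigma$ \emph{focused} if it is focused on some deal. An action is a \emph{mistake} after $\sigma$ in two cases: it is a deal on which $\sigma$ is not focused, or it is the default and $\sigma$ is focused. Every mistake has regret at least $\rho$:
\begin{itemize}
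\item A deal $a$ with $p_\sigma(G_a)<1-\tau/4$ has regret at least $\nu\tau/8-\eta\ge\rho$, by~\eqref{eq:dealregret}.
\item If distinct deals $a,a'$ both have targets of probability at least $1-\tau/4$, then $[a,a']$ gives the receiver at least $1-\tau/2$. Every deal then has regret at least $\tau/2$.
\item After a focused signal, the default has regret at least $(1-\tau)(1-\tau/4)-(1-2\tau)\ge3\tau/4$.
\end{itemize}
Let $e_\sigma$ be the probability of a mistake under $s[\sigma]$. It follows that $\E[e_\sigma]\le\reg_R/\rho$.

Let $S$ be the set of focused signals with $e_\sigma<1-B-2\eta$. We claim that $\Prob(\sigma\in S)<2\eta$. Suppose otherwise. Then $S$ is non-empty, so $B+2\eta<1$. Let $F$ be the set of deals on which the signals of $S$ are focused. The state is matched by a deal of $F$ with probability at least $(1-\tau/4)\cdot2\eta\ge\eta$. By Observation~\ref{obs:spread}, these deals expose at least a $1-\eta$ fraction of the tags.

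For each such tag $w$, fix a signal $\sigma_w\in S$ that is focused on a deal exposing $w$. Let the sender deviate by sending $\sigma_w$ whenever her tag is $w$. With probability more than $B+2\eta$, the response to $\sigma_w$ is not a mistake. It is then either the deal on which $\sigma_w$ is focused, which gives her $1$, or an alarm, to which $(*)$ applies. The deviation thus earns at least
\[
(1-\eta)^2(B+2\eta)\ge B+2\eta-2\eta(B+2\eta)>B .
\]
This contradicts the definition of $B$ and proves the claim.

Finally, let $d_\sigma$ be the probability of a deal under $s[\sigma]$. If $\sigma$ is not focused, then $d_\sigma=e_\sigma$. If $\sigma$ is focused and $\sigma\notin S$, then $1-B\le e_\sigma+2\eta$. In both cases $(1-B)d_\sigma\le e_\sigma+2\eta$. Therefore
\[
(1-B)\Pd=\E[(1-B)d_\sigma]\le\E[e_\sigma]+2\eta+\Prob(\sigma\in S)\le\reg_R/\rho+4\eta ,
\]
which is (iv).\qed

\end{document}
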